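# On the critical fraction of real data for iterated maximum likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model is repeatedly fitted by maximum likelihood to a growing corpus. A fraction $\alpha$ of each new batch is real, the rest is sampled from the previous fit, and the learner cannot tell the two apart. We determine how large $\alpha$ must be, without assuming that the model class is convex, smooth or finite-dimensional. The threshold is $\kappa/(1+\kappa)$, where $\kappa$ measures the asymmetry of the Kullback–Leibler divergence between the models and the truth. Above it, the cumulative squared Hellinger error is within a constant factor of the classical entropy bound for purely real data. For classes whose densities are at most $B$ times the true density, the worst-case threshold is exactly $B/(B-1)-1/\log B$. For each positive $\alpha$ below this value and each large batch size $n$, we construct a class of $O(\log n)$ densities on which the error rises to a constant and stays there. On the same class the squared error would remain $O(\log\log n/n)$ forever if no fresh real data were added. For regression with Gaussian noise, the threshold is $1/2$.

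## 1 Introduction

Generative models are trained on public data, and public data increasingly contain the output of earlier generative models. This cycle can degrade the models, an effect known as *model collapse* (Shumailov et al., 2024; Alemohammad et al., 2024). In a natural version of the cycle nothing is deleted, people keep contributing new data, and the origin of a sample is not recorded. Each model is fitted to the whole corpus by *maximum likelihood estimation* (MLE).

We ask what share of the new data has to be real for this procedure to learn the true distribution.

Precise answers are known for means, Gaussians and categorical distributions, where the estimates satisfy an explicit recursion (Amin et al., 2026; Turgeman and Tirer, 2026; Bakshi and Chakraborty, 2026). A general class, such as a family of neural networks, offers no such recursion. Moreover, the corpus comes from a mixture of the truth and past models, and this mixture usually lies outside the class. The likelihood is therefore misspecified even when the class contains the truth, and the misspecification is produced by the learner's own errors.

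The answer turns out to depend on a comparison of two divergences. Suppose that the truth is $f^*$ and the current model is $g$. On average, a real sample lowers the log-likelihood of $g$ relative to $f^*$ by $\mathrm{KL}(f^*\|g)$, while a synthetic sample raises it by $\mathrm{KL}(g\|f^*)$. A wrong model can sustain itself if the second effect is the larger one. We prove that when the first effect dominates uniformly over the class, synthetic data cost only a constant factor.

The paper makes three *contributions*.

**Competitiveness with clean data:** Section 3 defines a critical fraction $\alpha_c$ for an arbitrary class. For $\alpha>\alpha_c$, the errors of all generations add up to at most a constant times the usual bound for MLE on uncontaminated data. The exponent of the rate does not deteriorate as $\alpha$ approaches $\alpha_c$.

**Explicit thresholds:** Section 4 shows that $\alpha_c\le B/(B-1)-1/\log B$ when density ratios are at most $B$. It also shows that $\alpha_c=1/2$ for least squares with Gaussian noise over any bounded function class.

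**Collapse caused by real data:** Section 5 proves that the bound in terms of $B$ is exact. At every smaller positive fraction, some class of logarithmic size collapses permanently with high probability. The same class does not collapse if the supply of real data stops after the first batch.

## 2 Prior Work on Recursive Training

Gerstgrasser et al. (2024) showed that keeping all past data bounds the error of recursively trained linear regression. Dey and Donoho (2024) extended this asymptotically to exponential families. Barzilai and Shamir (2025) proved finite-sample bounds for smooth parametric families, and gave irregular families that collapse despite accumulation. In these results no real data arrive after the first round.

Several works continue to supply real data. Bertrand et al. (2024) proved local stability of smooth models when the real data carry enough weight. He et al. (2025) optimized the weights given to real and synthetic samples. Marchi et al. (2026) derived a sufficient human-to-synthetic ratio for a closed-loop model of training, using the Fisher–Rao metric. Kanabar and Gastpar (2025) gave minimax bounds for discrete distributions, and Bakshi and Chakraborty (2026) analyzed when a categorical model improves over the generations. Turgeman and Tirer (2026) found a sharp consistency criterion for Gaussian estimation with a varying fraction of real data.

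Two works are closest to our question. Wang et al. (2026) obtain a convergence exponent equal to the smaller of $\alpha$ and the baseline exponent. Their framework relies on the learner being able to estimate the contaminated mixture itself, which MLE over a non-convex class generally cannot do. Amin et al. (2026) show that the sample mean converges under contamination, while empirical risk minimization for classification can fail to converge. Our Proposition 1 is the likelihood analogue of that failure. To our knowledge, neither a sharp threshold for general likelihood classes nor an example of collapse caused by fresh real data was known.

Our benchmark is the bracketing entropy bound of Wong and Shen (1995), and we use their truncation of the log-likelihood ratio. Martingale versions of such bounds go back to van de Geer (1995).

## 3 Competitiveness above the Critical Fraction

**Notation:** $\mathcal F$ is a class of probability densities with respect to a $\sigma$-finite measure, and $f^*\in\mathcal F$ is the truth. The Hellinger distance is $H(f,g)=\|\sqrt f-\sqrt g\|_2$, and $\mathrm{TV}$ is total variation distance. Logarithms are natural. A bracket of width $u$ is a set $\{g:V\le g\le U\}$ with $V\ge0$ and $\|\sqrt U-\sqrt V\|_2\le u$. We write $\mathcal E(u)$ for the logarithm of the smallest number of such brackets that cover $\mathcal F$, and assume that $\mathcal E(u)<\infty$ for every $u>0$.

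**Iterated MLE:** Fix a batch size $n$ and put $q_0=f^*$. Generation $r\ge1$ adds the samples $x_s$ with $(r-1)n<s\le rn$. An independent coin makes sample $s$ real with a fixed probability $\pi_s$. A real sample is a fresh draw from $f^*$, and any other sample is a fresh draw from $q_{r-1}$. In particular, the whole first batch comes from $f^*$. The learner does not see the coins, and measurably selects
$$
q_r\in\arg\max_{g\in\mathcal F}L_r(g),\qquad L_r(g)=\sum_{s\le rn}\log g(x_s).
$$
The *real fraction is at least $\alpha$* if the average of $\pi_s$ over each batch is at least $\alpha$. This includes batches with a fixed number of real samples. The *real fraction equals $\alpha$* if $\pi_s=\alpha$ for all $s$.

**The clean rate:** Define
$$
\varepsilon_t^2=\inf_{0<\underline u\le\bar u}\left\{\bar u^2+\frac{\mathcal E(\bar u)}t+\underline u+\frac1{\sqrt t}\int_{\underline u}^{\bar u}\sqrt{\mathcal E(u)}\,du\right\}. \tag{1}
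$$
This is the standard global entropy bound on the squared Hellinger error of MLE from $t$ real samples. Note that $\varepsilon_t^2$ is nonincreasing and tends to zero, while $t\varepsilon_t^2$ is nondecreasing. For a finite class, $\varepsilon_t^2\le\log|\mathcal F|/t$. If $\mathcal E(u)=O(u^{-p})$ with $0<p<2$, then $\varepsilon_t^2=O(t^{-2/(2+p)})$.

**The critical fraction:** A KL divergence can be dominated by events too rare to appear in a sample. We therefore approach the two divergences through power divergences. For $0<\lambda\le1/2$, let
$$
A_\lambda(p,g)=\mathbb E_p\left[\frac{1-(g/p)^\lambda}{\lambda}\right],\qquad
R_\lambda(g)=\mathbb E_g\left[\frac{(g/f^*)^\lambda-1}{\lambda}\right].
$$
Here $R_\lambda(g)=\infty$ unless $g\ll f^*$. Since $(y^\lambda-1)/\lambda$ is nondecreasing in $\lambda$,
$$
H^2(p,g)\le A_\lambda(p,g)\le\min\{\mathrm{KL}(p\|g),1/\lambda\},\qquad R_\lambda(g)\ge\mathrm{KL}(g\|f^*). \tag{2}
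$$

**Definition 1.** The *asymmetry* and the *critical fraction* of $(\mathcal F,f^*)$ are
$$
\kappa=\inf_{0<\lambda\le1/2}\ \sup_{g\in\mathcal F:\,H(g,f^*)>0}\frac{R_\lambda(g)}{A_\lambda(f^*,g)},\qquad \alpha_c=\frac{\kappa}{1+\kappa},
$$
with $\alpha_c=1$ if $\kappa=\infty$.

For $\alpha\in(0,1)$, the inequality $\alpha>\alpha_c$ says that there are $\lambda\in(0,1/2]$ and $\rho\in(0,1)$ with
$$
(1-\alpha)R_\lambda(g)\le\rho\,\alpha A_\lambda(f^*,g)\qquad\text{for all }g\in\mathcal F. \tag{3}
$$

**Theorem 1.** *Let $\alpha\in(0,1)$ satisfy (3), and let the real fraction be at least $\alpha$. For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $T\ge1$ satisfy*
$$
\sum_{r=1}^T\ \max_{r\le u\le T}H^2(q_u,f^*)\ \le\ C\sum_{r=1}^T\left(\varepsilon_{rn}^2+\frac{\log(er/\delta)}{rn}\right). \tag{4}
$$
*The constant $C$ depends only on $\alpha,\lambda,\rho$. It is enough that each $q_r$ maximize $L_r$ up to an additive error $rn\varepsilon_{rn}^2+1$.*

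The left side of (4) dominates both the cumulative error and $T\,H^2(q_T,f^*)$. Thus the error of the latest model is at most a constant times the average of the clean learning curve, and $H(q_T,f^*)\to0$ almost surely. If $\mathcal E(u)=O(u^{-p})$ with $0<p<2$, then
$$
H^2(q_T,f^*)=O\left((nT)^{-2/(2+p)}+\frac{\log(eT)\log(eT/\delta)}{nT}\right). \tag{5}
$$

Appendices A and B contain the proof. Comparing $q_T$ with $f^*$ on the whole corpus bounds the current error by a fraction of the average past error. That comparison gives consistency, but with an exponent that vanishes at the threshold. To keep the clean exponent, we also use that $q_T$ could not beat any earlier maximizer on that maximizer's data. This gives an inequality for every window of generations. We sum these inequalities over windows chosen from the realized errors.

The KL comparison is also necessary for a guarantee that passes to subclasses.

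**Proposition 1.** *Suppose that both KL divergences between $g$ and $f^*$ are finite and that $(1-\alpha)\mathrm{KL}(g\|f^*)>\alpha\,\mathrm{KL}(f^*\|g)$. Run iterated MLE over $\{f^*,g\}$ with real fraction equal to $\alpha$. With positive probability, $q_r=g$ for all $r\ge1$.*

**Corollary 1.** *If $|\log(g/f^*)|$ is uniformly bounded over $\mathcal F$, then*
$$
\alpha_c=\sup_{g\in\mathcal F:\,H(g,f^*)>0}\frac{\mathrm{KL}(g\|f^*)}{\mathrm{KL}(g\|f^*)+\mathrm{KL}(f^*\|g)}.
$$
*Above this fraction, iterated MLE is almost surely consistent on every subclass containing $f^*$. Below it, this fails on some two-element subclass.*

Both statements are proved in Appendix C.

## 4 Applications of the General Bound

We now evaluate the critical fraction in two settings. The calculations are in Appendix C.

### 4.1 Bounded Density Ratios

Suppose that no model overweights any region by more than a factor $B>1$. Models may still underweight a region arbitrarily, or omit it. Define
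$$
\alpha_B=\frac{B}{B-1}-\frac1{\log B}.
$$

**Corollary 2.** *If $g\le Bf^*$ for all $g\in\mathcal F$, then $\alpha_c\le\alpha_B$. For every $\alpha\in(\alpha_B,1)$, the bound (4) holds with a constant depending only on $\alpha$ and $B$.*

The value $\alpha_B$ tends to $1/2$ as $B\downarrow1$ and to $1$ as $B\to\infty$. It is about $0.56$ for $B=2$, about $0.68$ for $B=10$, and about $0.93$ for $B=10^6$.

For example, take any subset of a Hölder ball of densities on $[0,1]^d$ that are bounded away from zero and have smoothness $\beta>d/2$. Then (5) applies with $p=d/\beta$. The resulting rate $(nT)^{-2\beta/(2\beta+d)}$ is the minimax rate over the ball for $nT$ real samples.

### 4.2 Regression with Gaussian Noise

Let $x=(v,y)$, where the covariate $v$ has the same law $P$ in real and synthetic samples. A model is $y\mid v\sim N(h(v),1)$, with $h$ in a uniformly bounded class $\mathcal H$. The class contains the truth $h^*$ and at least one function that differs from it in $L_2(P)$. Iterated MLE is then least squares on a corpus partly labeled by earlier fits. Write $\hat h_r$ for the fit in generation $r$.

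**Corollary 3.** *In this model $\alpha_c=1/2$. If $1/2<\alpha<1$ and the sup-norm metric entropy of $\mathcal H$ is $O(u^{-p})$ with $0<p<2$, then $\|\hat h_T-h^*\|_{L_2(P)}^2$ satisfies the bound (5). If the real fraction equals $\alpha<1/2$, then on any class $\{h^*,h\}$ with $\|h-h^*\|_{L_2(P)}>0$, least squares selects $h$ forever with positive probability.*

A strict majority of real labels therefore suffices, whatever the geometry of $\mathcal H$.

## 5 Collapse below the Critical Fraction

Proposition 1 only shows that an initial mistake can persist. We now show that below $\alpha_B$ a very small initial mistake can grow to constant size, and that this happens with high probability.

**Theorem 2.** *Let $B>1$ and $0<\alpha<\alpha_B$. There is $c=c(\alpha,B)>0$ with the following property. For every $\delta\in(0,1)$ and all sufficiently large $n$, there is a class $\mathcal F$ of $O_{\alpha,B,\delta}(\log n)$ densities on $[0,1]$ such that:*

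1. *$f^*\in\mathcal F$ is uniform, and $0<g\le B$ for all $g\in\mathcal F$.*
2. *If the real fraction equals $\alpha$, then with probability at least $1-\delta$, exact iterated MLE satisfies $\mathrm{TV}(q_r,f^*)\ge c$ for all sufficiently large $r$.*

The class consists of levels at geometrically increasing distance from $f^*$. Every level except the last nearly omits some very rare region. Synthetic data build up a lead for the current level over the truth. Eventually a real sample falls in the omitted region and eliminates that level. By then the next level explains the corpus better than the truth does, so the estimate moves outward. Appendix D gives the construction.

The fresh real data are responsible for this collapse, because a small class is stable without them.

**Proposition 2.** *Let $\mathcal F$ be finite, and let all samples after the first batch be synthetic. With probability at least $1-\delta$, exact iterated MLE satisfies $\sup_rH^2(q_r,f^*)\le2\log(|\mathcal F|/\delta)/n$.*

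For fixed $\delta$, the class of Theorem 2 thus has three different behaviors.

| Real fraction after the first batch | Squared Hellinger error of generation $T$ |
|---|---|
| $0$ | $O(\log\log n/n)$ for all $T$ |
| the given $\alpha\in(0,\alpha_B)$ | at least $c^2$ for all large $T$ |
| any $\alpha'\in(\alpha_B,1)$ | $O(1/(nT))$ up to logarithmic factors |

**Discussion:** Corollary 2 and Theorem 2 identify $\alpha_B$ as the threshold for classes with density ratio at most $B$. Above it every such class obeys the clean bound, and at any positive fraction below it some very small class collapses. Since $\alpha_B\to1$, no fraction of real data strictly between zero and one protects all classes. Appendix E describes what these results leave open.

## A A Uniform Likelihood Inequality

The following lemma belongs to the theory of Wong and Shen (1995) and van de Geer (1995). We include a proof because the exact threshold requires a leading coefficient arbitrarily close to one.

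**Lemma 1.** *Let $x_1,\dots,x_t$ be adapted to a filtration, and let $p_s$ be the conditional density of $x_s$ given the past. Fix $\lambda\in(0,1/2]$ and $\gamma,\delta\in(0,1)$. With probability at least $1-\delta$, all $g\in\mathcal F$ satisfy*
$$
\sum_{s=1}^t\log\frac{g(x_s)}{p_s(x_s)}\le-(1-\gamma)\sum_{s=1}^tA_\lambda(p_s,g)+C_{\lambda,\gamma}\left(t\varepsilon_t^2+\log\frac e\delta\right).
$$

*Proof.* Define $\tau$ by $\tau^\lambda=\gamma/8$, and put $\psi(y)=\log\max(y,\tau)$ and $\ell=2/\sqrt\tau$. The function $\psi$ is nondecreasing, dominates $\log$, and satisfies
$$
|\psi(y)-\psi(y')|\le\ell\,|\sqrt y-\sqrt{y'}|. \tag{6}
$$

*The mean of $\psi$.* Let $p$ be a density and $y=g/p$. Since $\mathbb E_py\le1$,
$$
\lambda A_\lambda(p,g)\ge\mathbb E_p[1-\lambda+\lambda y-y^\lambda]\ge\tfrac38\,\mathbb P_p(y<\tau).
$$
Indeed, the integrand is nonnegative, and it is at least $1-\lambda-\tau^\lambda\ge3/8$ when $y<\tau$. We also have $\psi(y)\le(y^\lambda-1+\tau^\lambda\mathbf 1\{y<\tau\})/\lambda$. Hence
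$$
\mathbb E_p\,\psi(g/p)\le-(1-\gamma/2)A_\lambda(p,g). \tag{7}
$$

*Exponential moments.* For $0<\sigma\le1/2$ and $z=\psi(y)$,
$$
e^{\sigma z}-1-\sigma z\le\tfrac12\sigma^2\ell^2(\sqrt y-1)^2. \tag{8}
$$
If $z\le0$, the left side is at most $\sigma^2z^2/2$, and (6) applies. If $z>0$, its power series is at most $4\sigma^2(e^{z/2}-1-z/2)$. This equals $4\sigma^2(\sqrt y-1-\log\sqrt y)\le2\sigma^2(\sqrt y-1)^2$, and $\ell^2\ge4$.

*The chain.* Fix $0<\underline u\le\bar u$ and put $u_k=2^{-k}\bar u$. Let $m\ge0$ be the largest integer with $u_m\ge2\underline u$, or $m=0$ if there is none. In either case $u_m<4\underline u$.

For each $k\le m$, take a minimal cover by brackets of width $u_k$ and assign to each $g$ one bracket containing it. Let $U_k$ be the pointwise minimum of the upper ends assigned to $g$ at levels $0,\dots,k$. Then
$$
U_0\ge\dots\ge U_m\ge g,\qquad\|\sqrt{U_k}-\sqrt g\|_2\le u_k.
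$$
As $g$ varies, $(U_{k-1},U_k)$ takes at most $\exp\sum_{i\le k}\mathcal E(u_i)$ values.

Write $\mathcal M(U)=\sum_s[\psi(U/p_s)(x_s)-\mathbb E_{p_s}\psi(U/p_s)]$. By (6) and Cauchy–Schwarz, $\mathbb E_{p_s}\psi(U_m/p_s)\le\mathbb E_{p_s}\psi(g/p_s)+\ell u_m$. Together with (7), this gives
$$
\sum_s\log\frac{g(x_s)}{p_s(x_s)}\le-\Big(1-\frac\gamma2\Big)\sum_sA_\lambda(p_s,g)+4\ell t\underline u+\mathcal M(U_0)+\sum_{k=1}^m\big[\mathcal M(U_k)-\mathcal M(U_{k-1})\big]. \tag{9}
$$

*The first term of the chain.* By (8), for each fixed $U_0$,
$$
\mathbb E\exp\Big(\sigma\mathcal M(U_0)-\tfrac12\sigma^2\ell^2\sum_s\|\sqrt{U_0}-\sqrt{p_s}\|_2^2\Big)\le1.
$$
By (2), $\|\sqrt{U_0}-\sqrt{p_s}\|_2^2\le2A_\lambda(p_s,g)+2\bar u^2$. Take $\sigma=\gamma/(2\ell^2)$. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$, all $g$ satisfy
$$
\mathcal M(U_0)\le\frac\gamma2\sum_sA_\lambda(p_s,g)+t\bar u^2+\frac{\mathcal E(\bar u)+\log(2/\delta)}\sigma. \tag{10}
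$$

*The links.* The variable $Z=\psi(U_k/p_s)(x_s)-\psi(U_{k-1}/p_s)(x_s)$ is nonpositive. By (6), its conditional second moment is at most $\ell^2u_{k-1}^2$. Since $e^z\le1+z+z^2/2$ for $z\le0$, we have, conditionally on the past,
$$
\mathbb Ee^{\sigma'(Z-\mathbb EZ)}\le e^{\sigma'^2\ell^2u_{k-1}^2/2}\qquad\text{for every }\sigma'>0.
$$
Thus, with probability at least $1-2^{-k-1}\delta$, all pairs at level $k$ satisfy
$$
\mathcal M(U_k)-\mathcal M(U_{k-1})\le\ell u_{k-1}\sqrt{2t\Big(\sum_{i\le k}\mathcal E(u_i)+\log\frac{2^{k+1}}\delta\Big)}.
$$
If $m\ge1$, then
$$
\sum_{k=1}^mu_{k-1}\sum_{i\le k}\sqrt{\mathcal E(u_i)}\le4\sum_{i=0}^mu_i\sqrt{\mathcal E(u_i)}\le8\int_{\underline u}^{\bar u}\sqrt{\mathcal E(u)}\,du.
$$
The logarithmic terms add up to $O\big(\ell\bar u\sqrt{t\log(e/\delta)}\big)$, which is $O\big(\ell t\bar u^2+\ell\log(e/\delta)\big)$.

Substitute these bounds and (10) into (9). Choosing $\underline u,\bar u$ to attain the infimum in (1) within $1/t$ completes the proof. $\square$

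## B Proof of the General Bound

We first prove a statement about deterministic sequences.

**Lemma 2.** *Let $\gamma\in(0,1)$, and let $e_1\ge e_2\ge\dots>0$. Let $K_r,\Phi_r\ge0$ be finite, with $K_0=\Phi_0=0$. Suppose that for all $0\le a<b$,*
$$
\Phi_b-\Phi_a\le(1-\gamma)\sum_{r=a}^{b-1}K_r-(b-a)K_b+be_b. \tag{11}
$$
*Then for every $T$,*
$$
\sum_{r=1}^T\max_{r\le u\le T}K_u\le192\,\gamma^{-4}\sum_{r=1}^Te_r.
$$

*Proof.* Taking $a=0$ gives $K_b\le(1-\gamma)\max_{r<b}K_r+e_1$. By induction, $K_b\le e_1/\gamma$ for all $b$. Put
$$
\theta=1-\gamma/2,\qquad M=8/\gamma^2,\qquad Z_r=\max(K_r,Me_r),\qquad E=\sum_{r=1}^Te_r.
$$
Then $Z_r\le Me_1$ for all $r\ge1$.

We choose windows backward from $b_0=T$. Given $b_i\ge1$, let $b_{i+1}$ be the largest $r\in[1,b_i)$ with $\theta Z_r>Z_{b_i}$. If there is none, put $b_{i+1}=0$ and $I=i+1$, and stop. By construction,
$$
Z_r\le Z_{b_i}/\theta\quad(b_{i+1}<r\le b_i),\qquad Z_{b_i}\le\theta^{j-i}Z_{b_j}\quad(i\le j<I). \tag{12}
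$$
Let $d_i=b_i-b_{i+1}$ and $S=\sum_{i<I}d_iZ_{b_i}$. The second part of (12) gives
$$
\sum_{i<I}Z_{b_i}\le\frac{2Me_1}\gamma,\qquad
\sum_{i<I}b_ie_{b_i}\le\frac1M\sum_{j<I}d_j\sum_{i\le j}Z_{b_i}\le\frac{2S}{\gamma M}=\frac{\gamma S}4. \tag{13}
$$

Apply (11) with $a=b_{i+1}$ and $b=b_i$. Use the first part of (12), together with $(1-\gamma)/\theta\le1-\gamma/2$ and $K_{b_i}\ge Z_{b_i}-Me_{b_i}$. This yields
$$
\Phi_{b_i}-\Phi_{b_{i+1}}\le K_{b_{i+1}}-\frac\gamma2d_iZ_{b_i}+Md_ie_{b_i}+b_ie_{b_i}.
$$
Now sum over $i$. Monotonicity gives $\sum_id_ie_{b_i}\le E$, so by (13),
$$
0\le\Phi_T\le\frac{2Me_1}\gamma-\frac{\gamma S}2+ME+\frac{\gamma S}4.
$$
Hence $S\le12ME/\gamma^2=96E/\gamma^4$. Finally, (12) shows that $\max_{r\le u\le T}K_u\le2Z_{b_i}$ when $b_{i+1}<r\le b_i$. The sum in the lemma is therefore at most $2S$. $\square$

*Proof of Theorem 1.* Constants in this proof depend only on $\alpha,\lambda,\rho$. Let $p_s$ be the density from which $x_s$ is drawn once its coin has been tossed. By (3), every $g\in\mathcal F$ satisfies $g\ll f^*$, so almost surely $f^*(x_s)>0$ for all $s$. Put
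$$
K_r=A_\lambda(f^*,q_r),\qquad\Phi_r=\sup_{g\in\mathcal F}L_r(g)-L_r(f^*).
$$
These are finite and nonnegative, and $K_0=\Phi_0=0$. Define $\gamma_0$ by $(1-\gamma_0)^2=\sqrt\rho$.

Fix $0\le a<b$. Let $W=\{an+1,\dots,bn\}$, let $N_W$ be the number of real samples in $W$, and let $\omega_b=\log(eb/\delta)$. For a suitable $C$, each of the next three inequalities fails with probability at most $\delta/(6b^3)$.

First, apply Lemma 1 on $W$, revealing each coin just before its sample. Discard the nonnegative divergences of the synthetic samples, and recall that $t\varepsilon_t^2$ is nondecreasing. For all $g\in\mathcal F$,
$$
\sum_{s\in W}\log\frac{g(x_s)}{p_s(x_s)}\le-(1-\gamma_0)N_WA_\lambda(f^*,g)+C(bn\varepsilon_{bn}^2+\omega_b). \tag{14}
$$

Second, let $s$ belong to generation $r+1$. Before its coin is tossed, the conditional mean of $(p_s/f^*)(x_s)^\lambda$ is $1+\lambda(1-\pi_s)R_\lambda(q_r)$. Using $1+z\le e^z$, Markov's inequality and then (3), we obtain
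$$
\sum_{s\in W}\log\frac{p_s(x_s)}{f^*(x_s)}\le(1-\alpha)n\sum_{r=a}^{b-1}R_\lambda(q_r)+C\omega_b\le\rho\alpha n\sum_{r=a}^{b-1}K_r+C\omega_b. \tag{15}
$$

Third, the Chernoff bound for the independent coins gives
$$
N_W\ge(1-\gamma_0)\alpha n(b-a)-C\omega_b. \tag{16}
$$

Since $\sum_b3b\cdot\delta/(6b^3)<\delta$, with probability at least $1-\delta$ all three inequalities hold for all windows. We work on this event.

Let $\xi_b=bn\varepsilon_{bn}^2+1$ be the permitted optimization error. Since $L_a(q_b)-L_a(f^*)\le\Phi_a$,
$$
\Phi_b\le L_b(q_b)-L_b(f^*)+\xi_b\le\Phi_a+\sum_{s\in W}\log\frac{q_b(x_s)}{f^*(x_s)}+\xi_b.
$$
Add (14) with $g=q_b$ to (15). Then use (16) and $K_b\le1/\lambda$. The result is
$$
\Phi_b-\Phi_a\le\rho\alpha n\sum_{r=a}^{b-1}K_r-\sqrt\rho\,\alpha n(b-a)K_b+C(bn\varepsilon_{bn}^2+\omega_b).
$$
After division by $\sqrt\rho\,\alpha n$, this is (11) for the rescaled sequence $\Phi$, with
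$$
\gamma=1-\sqrt\rho,\qquad e_b=C'\Big(\varepsilon_{bn}^2+\frac{\omega_b}{bn}\Big).
$$
The sequence $e_b$ is nonincreasing. Lemma 2 and the inequality $H^2(q_r,f^*)\le K_r$ give (4). $\square$

## C Evaluating the Critical Fraction

*Proof of Proposition 1.* The densities $g$ and $f^*$ are distinct and mutually absolutely continuous. The set $\{g>f^*\}$ thus has positive $f^*$-probability, and so does the event $L_1(g)>L_1(f^*)$.

While $g$ remains the estimate, later samples are independent draws from $\alpha f^*+(1-\alpha)g$. The partial sums of $\log(g/f^*)$ over such draws form a random walk with integrable increments. Its drift is
$$
(1-\alpha)\mathrm{KL}(g\|f^*)-\alpha\,\mathrm{KL}(f^*\|g)>0.
$$
A walk with positive drift stays nonnegative forever with positive probability. In that case $g$ is the unique maximizer in every generation. $\square$

For the next two proofs, let $g\ll f^*$ and $y=g/f^*$. Since $\mathbb E_{f^*}y=1$, we have $A_\lambda(f^*,g)=\mathbb E_{f^*}\mathsf a_\lambda(y)$ and $R_\lambda(g)=\mathbb E_{f^*}\mathsf r_\lambda(y)$, where
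$$
\mathsf a_\lambda(y)=\frac{1-y^\lambda}\lambda+y-1,\qquad\mathsf r_\lambda(y)=\frac{y^{1+\lambda}-y}\lambda-y+1.
$$
The limits $\mathsf a_0(y)=y-1-\log y$ and $\mathsf r_0(y)=y\log y-y+1$ generate $\mathrm{KL}(f^*\|g)$ and $\mathrm{KL}(g\|f^*)$, respectively. For $0\le\lambda\le1/2$, both functions and their first derivatives vanish at $y=1$, and
$$
\mathsf a_\lambda''(y)=(1-\lambda)y^{\lambda-2},\qquad\mathsf r_\lambda''(y)=(1+\lambda)y^{\lambda-1}. \tag{17}
$$

*Proof of Corollary 1.* If $|\log y|\le M$, integrating (17) twice from $1$ gives
$$
\mathsf r_\lambda(y)\le(1+\lambda)e^{\lambda M}\mathsf r_0(y),\qquad\mathsf a_\lambda(y)\ge(1-\lambda)e^{-\lambda M}\mathsf a_0(y).
$$
Letting $\lambda\downarrow0$ shows that $\kappa\le\sup_g\mathrm{KL}(g\|f^*)/\mathrm{KL}(f^*\|g)$. The reverse inequality follows from (2). Condition (3) and finiteness of the entropy pass to subclasses, so Theorem 1 gives consistency above $\alpha_c$. Proposition 1 gives the failure below it. $\square$

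*Proof of Corollary 2.* We prove a power-divergence version of the bound of Sason and Verdú (2016) on the ratio of the two KL divergences. Let $k_\lambda=\mathsf r_\lambda(B)/\mathsf a_\lambda(B)$ and $\varphi=k_\lambda\mathsf a_\lambda-\mathsf r_\lambda$. Then $\varphi(1)=\varphi'(1)=\varphi(B)=0$.

By (17), $\varphi''$ has a single zero $y_0$, where it changes from positive to negative. Two applications of Rolle's theorem place $y_0$ in $(1,B)$. Convexity gives $\varphi\ge0$ on $[0,y_0]$, and concavity then gives $\varphi\ge0$ on $[y_0,B]$. Hence $R_\lambda(g)\le k_\lambda A_\lambda(f^*,g)$ for all $g\le Bf^*$. As $\lambda\downarrow0$,
$$
k_\lambda\to k_0=\frac{B\log B-B+1}{B-1-\log B},\qquad\text{and}\qquad\frac{k_0}{1+k_0}=\alpha_B.
$$
For $\alpha>\alpha_B$, condition (3) therefore holds with $\lambda$ and $\rho$ depending only on $\alpha$ and $B$. $\square$

*Proof of Corollary 3.* Suppose that $|h|\le M$ on $\mathcal H$. Let $g_h$ be the density of the model $h$ with respect to the product of $P$ and Lebesgue measure, and put $\Delta=h-h^*$. Both KL divergences equal $\mathbb E\Delta^2/2$. Thus $\kappa\ge1$ by (2), and Proposition 1 gives the claim for $\alpha<1/2$.

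Gaussian integration gives
$$
\lambda A_\lambda(f^*,g_h)=\mathbb E\big[1-e^{-\lambda(1-\lambda)\Delta^2/2}\big],\qquad
\lambda R_\lambda(g_h)=\mathbb E\big[e^{\lambda(1+\lambda)\Delta^2/2}-1\big].
$$
For $z\ge0$ we have $1-e^{-z}\ge ze^{-z}$ and $e^z-1\le ze^z$. Since $|\Delta|\le2M$, the ratio $R_\lambda/A_\lambda$ is at most $\frac{1+\lambda}{1-\lambda}e^{4\lambda M^2}$. Hence $\kappa=1$. The case $\lambda=1/2$ also gives $H^2(g_h,f^*)\ge e^{-M^2/2}\,\mathbb E\Delta^2/4$.

It remains to bound the entropy. Let $\phi$ be the standard normal density and let $u\le1$. All models with $\|h-h_0\|_\infty\le u$ lie between the infimum and the supremum of $\phi(y-h_0(v)-z)$ over $|z|\le u$. This bracket has width $O(u)$, because $\sup_{|z|\le1}|(\sqrt\phi)'(\cdot-z)|$ is square integrable. Thus $\mathcal E(u)=O(u^{-p})$ as $u\to0$, and (5) applies. $\square$

## D Proofs of the Collapse Results

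We use Ville's inequality: a nonnegative supermartingale with initial mean $\mu_0$ ever reaches the level $x>0$ with probability at most $\mu_0/x$.

*Proof of Theorem 2.*

*Constants.* Put $m=\alpha+(1-\alpha)B$. The assumption $\alpha<\alpha_B$ is equivalent to $m\log B>B-1$. We can therefore choose $\sigma,\beta>0$ such that
$$
m(1-B^{-\sigma})\ge\sigma(B-1+2\beta). \tag{18}
$$
Let $\chi(w)=\log\frac{1-w}{1-Bw}$, so that $\chi(0)=0$ and $\chi'(0)=B-1$. Choose $\bar w\in(0,1/(4B)]$ such that $0<\chi'<B-1+\beta$ on $[0,\bar w]$. Put
$$
\eta=\frac{\beta}{2(B-1+\beta)},\qquad M=\frac1\sigma\log\frac4\delta.
$$
Choose an integer $k$ with $k\log B>M+B-1+\beta$. Then choose $D$ with $\mathbb P(\mathrm{Poisson}(1)<k)^D\le\delta/8$. None of these constants depends on $n$, and $\bar w$ does not depend on $\delta$.

*The class.* Let $n\ge\max(4D,2/\bar w)$. Put $w_j=(1+\eta)^j/n$, and let $J$ be the largest index with $w_J\le\bar w$. Then $J\ge1$, $J=O(\log n)$ and $w_J\ge\bar w/2$.

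Take disjoint intervals $S_1,\dots,S_D\subset[0,1/4)$, each of length $1/n$. For $1\le i\le D$ and $0\le j\le J$, let
$$
S_{i,j}=S_i\cup\big[\tfrac14,\tfrac14+w_j-w_0\big),\qquad Z_j=(1-z_j,1].
$$
The numbers $1/4\ge z_0\ge\dots\ge z_{J-1}>z_J=0$ and $\zeta\in(0,1)$ are chosen below. The class consists of $f^*\equiv1$ and the densities
$$
g_{i,j}=\begin{cases}B&\text{on }S_{i,j},\\ \zeta&\text{on }Z_j,\\ c_j&\text{elsewhere,}\end{cases}
\qquad c_j=\frac{1-Bw_j-\zeta z_j}{1-w_j-z_j}.
$$
We call $j$ the *level* of $g_{i,j}$. The class has $1+D(J+1)=O(\log n)$ members.

As $z_0\to0$, we have $c_j\to e^{-\chi(w_j)}$, uniformly in $\zeta$ and the other $z_j$. The strict bounds on $\chi'$ thus give $z^*\in(0,1/4]$ such that $z_0\le z^*$ implies
$$
c_j<1,\qquad-\log c_j\le(B-1+\beta)w_j,\qquad\log(c_j/c_{j+1})\le\beta w_j/2. \tag{19}
$$
The first two inequalities hold for $j\le J$, and the last for $j<J$.

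Define $h_{i,j}=\log B$ on $S_{i,j}$ and $h_{i,j}=\log c_j$ elsewhere, and put $\Lambda_r(i,j)=\sum_{s\le rn}h_{i,j}(x_s)$. Since $S_{i,j}\subset S_{i,j+1}$, (19) gives
$$
h_{i,j+1}\ge h_{i,j}-\beta w_j/2\quad\text{everywhere.} \tag{20}
$$

Let $\tau_j$ be the first generation with a sample in $Z_j$, so that $\tau_J=\infty$. Put $\tau_{-1}=1$. Level $j$ is *alive* in generation $r$ if $r<\tau_j$, and *dead* otherwise. Because the sets $Z_j$ decrease, the alive levels are those with $j\ge j_r$, for some index $j_r$. If level $j$ is alive, then $L_r(g_{i,j})=\Lambda_r(i,j)$. Also $L_r(f^*)=0$.

We now specify four events, each of probability at least $1-\delta/4$.

*Event 1: levels die at separated times.* Every density in the class is at most one on $Z_0$. Given the past, each sample therefore falls in $Z_j$ with probability between $\alpha z_j$ and $z_j$. Starting from $T_{-1}=1$ and $z_{-1}=z^*$, define for $0\le j<J$
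$$
z_j=\min\Big\{z_{j-1},\frac{\delta}{16JnT_{j-1}}\Big\},\qquad T_j=\Big\lceil\frac{\log(8J/\delta)}{\alpha nz_j}\Big\rceil.
$$
Each of the events $\{\tau_j\le2T_{j-1}\}$ and $\{\tau_j>T_j\}$ has probability at most $\delta/(8J)$. Hence, with probability at least $1-\delta/4$,
$$
2\tau_{j-1}<\tau_j<\infty\qquad(0\le j<J). \tag{21}
$$
These choices do not depend on $\zeta$.

*Event 2: dead levels are never selected.* The law of the real samples does not depend on the class. By the strong law of large numbers, there is $t_0$ such that the following holds with probability at least $1-\delta/4$. For all $t\ge t_0$, at least $\alpha z_{J-1}t/2$ of the first $t$ samples are real and lie in $Z_{J-1}$.

Put $\nu=\min\{\alpha z_{J-1}/2,\,1/t_0\}$ and $\zeta=(2B)^{-1/\nu}$. On this event, if $r\ge\tau_j$, then at least $\nu rn$ of the first $rn$ samples lie in $Z_j$. For $rn<t_0$, this holds because at least one sample does. The likelihood of $g_{i,j}$ is then at most $(B\zeta^\nu)^{rn}<1$, which is less than that of $f^*$.

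*Event 3: an initial lead.* As $n\to\infty$, the first-batch counts of $S_1,\dots,S_D$ converge in law to independent $\mathrm{Poisson}(1)$ variables. For large $n$, some $S_i$ therefore receives at least $k$ samples with probability at least $1-\delta/4$. By (19),
$$
\Lambda_1(i,0)\ge k\log B-(B-1+\beta)>M. \tag{22}
$$

*Event 4: the selected model gains likelihood.* For a sample $s$ in generation $r$, put $Y_s=h_{i,j}(x_s)-\beta w_j$ if $q_{r-1}=g_{i,j}$, and $Y_s=0$ if $q_{r-1}=f^*$. In the first case $x_s\in S_{i,j}$ with conditional probability $mw_j$. By (18) and (19), conditionally on the past,
$$
\mathbb Ee^{-\sigma h_{i,j}(x_s)}=mw_jB^{-\sigma}+(1-mw_j)c_j^{-\sigma}\le c_j^{-\sigma}\big(1-mw_j(1-B^{-\sigma})\big)\le e^{-\sigma\beta w_j}.
$$
Thus $\exp(-\sigma\sum_{s\le t}Y_s)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/4$,
$$
\sum_{s\le t}Y_s>-M\qquad\text{for all }t. \tag{23}
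$$

*Conclusion.* Assume that all four events occur, and let
$$
\Psi_r=\max_{i,\ j\ge j_r}\Lambda_r(i,j).
$$
Whenever $\Psi_r>0$, Event 2 implies that $q_r$ is an alive $g_{i,j}$ with $\Lambda_r(i,j)=\Psi_r$. We prove by induction that $\Psi_r>0$ for all $r$.

By (21), level $0$ is alive in generation $1$, so (22) gives $\Psi_1>M$. Suppose that $\Psi_1,\dots,\Psi_{r-1}>0$. For $2\le u\le r$, write $q_{u-1}=g_{i,j}$, where $j\ge j_{u-1}$. Then
$$
\Lambda_u(i,j)\ge\Psi_{u-1}+\sum_{(u-1)n<s\le un}Y_s+\beta nw_{j_{u-1}}.
$$
If level $j$ is alive in generation $u$, then $\Psi_u\ge\Lambda_u(i,j)$. Otherwise $u=\tau_j$, and level $j+1$ is alive by (21). In that case (20) gives
$$
\Psi_u\ge\Lambda_u(i,j+1)\ge\Lambda_u(i,j)-\beta n\tau_jw_j/2.
$$
Sum over $u$, and apply (23), noting that $Y_s=0$ in the first batch:
$$
\Psi_r>\Psi_1-M+\beta n\Big(\sum_{u=2}^rw_{j_{u-1}}-\frac12\sum_{j\ge0:\,\tau_j\le r}\tau_jw_j\Big).
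$$
We have $j_{u-1}=j$ for $\tau_{j-1}<u\le\tau_j$. By (21), this range contains at least $\tau_j/2$ generations. The expression in parentheses is therefore nonnegative, and $\Psi_r>0$.

For $r\ge\tau_{J-1}$, only level $J$ is alive. Hence $q_r=g_{i,J}$ for some $i$, and
$$
\mathrm{TV}(q_r,f^*)\ge(B-1)w_J\ge(B-1)\bar w/2.
$$
The last quantity depends only on $\alpha$ and $B$. $\square$

*Proof of Proposition 2.* We use a sequential form of the likelihood comparison and union bound for finite families (Acharya et al., 2017; Awasthi et al., 2021). The comparison comes from the be-the-leader induction of Kalai and Vempala (2005).

Every sample $s$ in generation $r$ is now drawn from $p_s=q_{r-1}$. Since $L_r(q_r)\ge L_r(q_{r-1})$, induction gives $L_r(q_r)\ge\sum_{s\le rn}\log p_s(x_s)$.

Fix $g\in\mathcal F$. For $t\ge n$, the product $\prod_{s\le t}\sqrt{g(x_s)/p_s(x_s)}$ is a nonnegative supermartingale. Its mean at $t=n$ is $(1-H^2(g,f^*)/2)^n$. If $q_r=g$, the product is at least one at $t=rn$. By Ville's inequality, $g$ is ever selected with probability at most $e^{-nH^2(g,f^*)/2}$. A union bound over those $g$ that violate the claimed bound finishes the proof. $\square$

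## E Scope and Limitations

The thresholds are sharp for guarantees that hold over all subclasses, as in Corollaries 1 and 3, or over all classes with a given ratio bound, as in Theorem 2. A particular class can be consistent below its critical fraction. For example, the sample mean in the full Gaussian location family converges for every $\alpha>0$, although at a slower rate when $\alpha<1/2$. We do not settle the boundary cases $\alpha=\alpha_c$ and $\alpha=\alpha_B$.

Theorem 1 compares iterated MLE with the entropy bound (1), which may exceed the actual clean risk of a given class. When $\varepsilon_t^2$ is of order $1/t$ up to logarithms, our bound for the latest model has an extra factor $\log T$. The cumulative bound has no such factor. The theorem also assumes that the class contains the truth and that training comes close to a global maximum of the likelihood.

The class in Theorem 2 depends on $n$ and $\alpha$. Its collapse takes a number of generations that is superpolynomial in $n$, and we have not tried to minimize that time.
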